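# OPTIMAL DIMENSION-FREE RATES FOR DETERMINISTIC SPLITTING METHODS UNDER GROWTH AND REGULARITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $0\in\mathcal T(z)+h(z)$ is considered, with $\mathcal T$ maximal monotone and $h$ co-coercive with modulus 1. Zhu obtained convergence rates for the forward-backward algorithm from separate growth conditions on $\mathcal T^{-1}$ and $h^{-1}$ and a regularity condition on two level sets. We determine how far these rates can be improved by any deterministic method that evaluates $h$ and arbitrary resolvents of $\mathcal T$, when the dimension is unrestricted. Suppose the conditions hold globally, with Lipschitz growth moduli $\alpha\ge0$, $\beta\ge1$ and regularity constant $\sigma\le1/10$, and let $\chi=(\alpha+\beta)/\sigma$. The worst-case number of evaluations needed to reduce the distance to the solution set by a factor $\varepsilon\le1/2$ is, up to absolute constants,
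$$\big(\beta^{-1}\chi+(1-\beta^{-1})\chi^2\big)\log(1/\varepsilon).$$
The lower bound uses only polyhedral problems. In particular, for $\beta\ge2$ the forward-backward algorithm is optimal up to a constant factor.

Its sublinear exponent is also shown to be optimal on corresponding classes with Hölder growth. If the value of $h$ on the solution set is given in advance, the complexity in the Lipschitz case becomes $(\sigma^{-1}+(\beta-1)\sigma^{-2})\log(1/\varepsilon)$.

**Keywords.** Monotone operator, splitting algorithm, growth condition, linear regularity, oracle complexity, lower bound.

## 1. Introduction.

Let $\mathcal T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, and let $h:\mathbb R^n\to\mathbb R^n$ be *co-coercive* with modulus $\lambda>0$, that is,
$$\langle h(z)-h(z'),z-z'\rangle\ge\lambda|h(z)-h(z')|^2\qquad\forall z,z'.$$
Write $\bar Z$ for the set of solutions of
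$$0\in\mathcal T(z)+h(z).\tag{1.1}$$
After multiplying (1.1) by $\lambda$, we may take $\lambda=1$. The *forward-backward algorithm* is then
$$z^{k+1}=(I+\mathcal T)^{-1}(I-h)(z^k).\tag{1.2}$$

Zhu [19] analyzed (1.2) without strong monotonicity. He observed that $h$ takes a single value $\bar v$ on $\bar Z$, and he imposed growth conditions of Luque's type [12] on $\mathcal T^{-1}$ at $-\bar v$ and on $h^{-1}$ at $\bar v$. Suppose these have exponent 1 and moduli $\alpha,\beta$, and that the sets $\mathcal T^{-1}(-\bar v)$ and $h^{-1}(\bar v)$ meet regularly with constant $\sigma$. Then [19, Theorem 3.3] bounds the asymptotic $Q$-factor of $\{(I-h)(z^k)\}$ by $(1+\sigma^2/\max\{\alpha,\beta\}^2)^{-1/2}$. This amounts to order $\chi^2$ iterations per digit of accuracy, where
$$\chi:=(\alpha+\beta)/\sigma.$$

One might expect a better algorithm to remove the square. When $\mathcal T=0$, Halpern's iteration has residual $O(1/k)$ [11], and restarting it replaces $\beta^2$ by $\beta$. When both operators are subdifferentials, the growth conditions give quadratic growth of the objective [8]. Restarting the accelerated method of [4] then takes only $O(\sqrt{\alpha+\beta}/\sigma)$ steps per digit.

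We show that in general the square cannot be removed. We consider all deterministic methods that evaluate $h$ and $(I+c\mathcal T)^{-1}$, at arbitrary points and for arbitrary $c>0$, and we assume Zhu's conditions globally. For $\alpha\ge0$, $\beta\ge1$ and $\sigma\le1/10$, the optimal number of evaluations per digit is of exact order
$$\Gamma:=\frac1\beta\,\chi+\Big(1-\frac1\beta\Big)\chi^2\tag{1.3}$$
(Theorem 4.2). Thus the square disappears at $\beta=1$, while (1.2) is optimal up to an absolute constant for $\beta\ge2$. The dimension of our examples grows linearly with the number of evaluations. We make no claim about a fixed dimension or about randomized methods.

The closest earlier lower bounds concern linear equations [13], bilinear saddle problems [15], games with prescribed spectrum [2], and a single nonexpansive map or resolvent [16, 10]. They rest on affine examples and do not treat separate growth conditions on two operators. Nonquadratic examples have recently been used for strongly convex-concave problems [20]. From [13, 14, 15, 16] we borrow two standard devices: an operator that reveals its coordinates one at a time, and a rotation chosen in response to the method. Our contribution is a family of piecewise affine operators of this kind that have large level sets and also conceal $\bar v$.

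A transition from accelerated to unaccelerated rates is also known for minimization with inexact gradients [7]. For relative errors, an upper bound of the same shape as (1.3) is given in [17], and lower bounds are studied in [18]. In those models the oracle may return any vector within a tolerance of a gradient. Here its answers must come from one co-coercive map, and $\mathcal T$ need not be a subdifferential.

The following assumption is in force throughout. We use two facts from [19].

**Assumption 1.1** (blanket assumptions). *$\mathcal T$ is maximal monotone, $h$ is co-coercive with modulus 1, and $\bar Z\ne\emptyset$.*

**Proposition 1.2** [19, Propositions 2.1 and 2.2]. *The function $h$ has a constant value $\bar v$ on $\bar Z$, and*
$$\bar Z=Z_{\mathcal T}\cap Z_h,\qquad Z_{\mathcal T}:=\mathcal T^{-1}(-\bar v),\quad Z_h:=h^{-1}(\bar v).$$
*For the iteration (1.2), with $w^{k+1}:=z^k-h(z^k)-z^{k+1}\in\mathcal T(z^{k+1})$, and for every $\bar z\in\bar Z$,*
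$$|z^{k+1}-\bar z|^2+|w^{k+1}+\bar v|^2+|h(z^k)-\bar v|^2\le|z^k-\bar z|^2.\tag{1.4}$$

Section 2 defines the problem class and the methods. Section 3 constructs the examples and proves the lower bound. Section 4 gives the matching upper bound and treats Hölder growth. Section 5 determines the complexity when $\bar v$ is known.

## 2. Fundamental Properties.

We write $N_C$ and $T_C$ for the normal and tangent cones of a closed convex set $C$, and $P_C$ for the projection onto it. An operator is *polyhedral* if its graph is a finite union of convex polyhedra. Inequalities between vectors are componentwise.

**Definition 2.1** (problem class). *For $\alpha\ge0$, $\beta\ge1$ and $0<\sigma\le1$, the class $\mathcal P(\alpha,\beta,\sigma)$ consists of the pairs $(\mathcal T,h)$, in any dimension, such that for all $z$*
$$\operatorname{dist}(Z_{\mathcal T},z)\le\alpha|w+\bar v|\qquad\forall w\in\mathcal T(z),\tag{2.1}$$
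$$\operatorname{dist}(Z_h,z)\le\beta|h(z)-\bar v|,\tag{2.2}$$
$$\sigma\operatorname{dist}(\bar Z,z)\le\max\{\operatorname{dist}(Z_{\mathcal T},z),\operatorname{dist}(Z_h,z)\}.\tag{2.3}$$

Since $h$ is nonexpansive, (2.2) with $\beta<1$ would force $h$ to be constant.

These conditions imply those of [19]. This is clear for the growth conditions. For regularity, let $u\in N_{\bar Z}(\bar z)$ be a unit vector, apply (2.3) at $\bar z+tu$, divide by $t$ and let $t\downarrow0$. The result is
$$\max\{\operatorname{dist}(T_{Z_{\mathcal T}}(\bar z),u),\ \operatorname{dist}(T_{Z_h}(\bar z),u)\}\ge\sigma.$$
This gives [19, (2.17)], and the proof of [19, Lemma 3.1] goes through with the present $\sigma$.

**Definition 2.2** (methods). *A* call *submits a point $z$ and a number $c>0$, and receives $h(z)$ and $(I+c\mathcal T)^{-1}(z)$. A* method *with $k\ge1$ calls is given the dimension, the parameters of the class and a starting point $z^0$. It chooses each call, and its output $\hat z$, as an arbitrary deterministic function of these data and the earlier answers. We denote by $\mathcal N(\varepsilon)$ the least $k$ for which some method guarantees*
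$$\operatorname{dist}(\bar Z,\hat z)\le\varepsilon\operatorname{dist}(\bar Z,z^0)$$
*for all problems in $\mathcal P(\alpha,\beta,\sigma)$ and all $z^0$.*

On this class, Zhu's rate takes a nonasymptotic form (see also [3]).

**Proposition 2.3** (rate of the forward-backward algorithm). *Let $d_k:=\operatorname{dist}(\bar Z,z^k)$ in (1.2). If (2.3) holds, then*
$$\sigma d_{k+1}\le\max\{|w^{k+1}+\bar v|+\operatorname{dist}(Z_{\mathcal T},z^{k+1}),\ \operatorname{dist}(Z_h,z^k)\}.\tag{2.4}$$
*On $\mathcal P(\alpha,\beta,\sigma)$ we have $d_{k+1}\le(1+\chi^{-2})^{-1/2}d_k$.*

*Proof.* Passing to $(\mathcal T+\bar v,h-\bar v)$ changes neither the iterates nor the sets, so assume $\bar v=0$. Put $u=(I-h)(z^k)=z^{k+1}+w^{k+1}$. The nonexpansive maps $(I+\mathcal T)^{-1}$ and $I-h$ fix the points of $\bar Z$ and $Z_h$, respectively. Hence $d_{k+1}\le\operatorname{dist}(\bar Z,u)$ and $\operatorname{dist}(Z_h,u)\le\operatorname{dist}(Z_h,z^k)$. Now (2.3) at $u$ gives (2.4). By (2.1), (2.2) and (1.4), the right side of (2.4) is at most $(\alpha+\beta)(d_k^2-d_{k+1}^2)^{1/2}$. □

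Given a problem on $\mathbb R^d$ and a linear isometry $U:\mathbb R^d\to\mathbb R^n$, consider the problem $(U\mathcal TU^\top,UhU^\top)$. In suitable orthonormal coordinates it is $(\mathcal T\times0,h\times0)$. Its residual norms and distances in (2.1)–(2.3) at $z$ equal those of the original problem at $U^\top z$. It therefore belongs to the same class, and polyhedrality is preserved.

**Proposition 2.4** (adversarial rotation). *Let $\{0\}=X_0\subset\dots\subset X_k$ be subspaces of $\mathbb R^d$ such that*
$$h(X_j)\subset X_{j+1},\qquad(I+c\mathcal T)^{-1}(X_j)\subset X_j\qquad(0\le j<k,\ c>0).$$
*For every method with $k$ calls there is a linear isometry $U:\mathbb R^d\to\mathbb R^{d+k+1}$ such that the output on $(U\mathcal TU^\top,UhU^\top)$, from $z^0=0$, satisfies $U^\top\hat z\in X_k$.*

*Proof.* We define $U$ while the method runs. Suppose it is defined on $X_{j-1}$ when the $j$th call $(z^j,c_j)$ is made. Let $u^j\in X_{j-1}$ be such that $Uu^j$ is the projection of $z^j$ onto $UX_{j-1}$. Extend $U$ isometrically to $X_j$, sending $X_j\cap X_{j-1}^\perp$ into the orthogonal complement of $z^1,\dots,z^j$. Return
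$$Uh(u^j)\qquad\text{and}\qquad z^j-Uu^j+U(I+c_j\mathcal T)^{-1}(u^j).$$
Make one last extension in the same way, with $z^{k+1}=\hat z$ and $X_{k+1}=\mathbb R^d$. The dimension $d+k+1$ leaves room for every extension. For the final $U$ we have $U^\top z^j=u^j$ for all $j$. Hence the answers were correct, and $U^\top\hat z\in X_k$. □

## 3. Lower Bounds for Splitting Methods.

Fix the number $k$ of calls and a number $\theta\in(0,1)$. Put
$$m=3k,\qquad\gamma=\sqrt{1-\theta^2},\qquad a=(1,\theta,\dots,\theta^{m-1}),\qquad\bar z=(a,0)\in\mathbb R^m\times\mathbb R^m.$$
Points of $\mathbb R^{2m}$ are written $z=(x,y)$, and $(x_i,y_i)$ is called the $i$th *pair* of $z$. Let $V(I)$ be the subspace on which all pairs with $i\notin I$ vanish, and let $V_j=V(\{1,\dots,j\})$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, and $e_0=e_{m+1}=0$.

**Definition 3.1** (barriers). *Let $b\in\mathbb R^m_+$ and $v=(0,b)$. A polyhedral function $h$ on $\mathbb R^{2m}$, co-coercive with modulus 1, is a* barrier *with modulus $\beta$, offset $b$ and slope $\tau$ if the following hold.*

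*(a) There are sets $\emptyset=I_0\subset\dots\subset I_k$, all disjoint from $\{k+1,\dots,2k\}$, with $h(V(I_j))\subset V(I_{j+1})$ for $j<k$.*

*(b) The set $B=h^{-1}(v)$ contains $\bar z$, and $\operatorname{dist}(B,z)\le\beta|h(z)-v|$ for all $z$.*

*(c) For all $u\ge0$ and $\kappa\in[0,1]$,*
$$\operatorname{dist}\big(B,\bar z-(u,\kappa u)\big)\ge\tfrac12(\tau+\kappa)|u|.\tag{3.1}$$
*When $b=0$, we require (3.1) only for $\kappa=0$.*

A sufficient condition for (c), when $0\le\tau\le1$, is
$$B\subset W_\tau:=\{(x,y)\mid y\ge\tau(a-x)\},\tag{3.2}$$
because the distance from $\bar z-(u,\kappa u)$ to $W_\tau$ is $(\tau+\kappa)|u|/\sqrt{1+\tau^2}$.

The first lemma supplies the operator $\mathcal T$. A positive offset lets us tilt $Z_{\mathcal T}$ away from $B$. This improves the regularity constant without revealing any new coordinate.

**Lemma 3.2.** *Let $\sigma\le1/7$, and let $h$ be a barrier with modulus $\beta$, offset $b$ and slope $\tau$. Suppose $\kappa\in[0,1]$ satisfies*
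$$\kappa a\le\alpha b,\qquad\tau+\kappa\ge7\sigma.$$
*Then for every method with $k$ calls there is a polyhedral problem in $\mathcal P(\alpha,\beta,\sigma)$ on $\mathbb R^{7k+1}$, with $|\bar v|=|b|$ and $\operatorname{dist}(\bar Z,0)=|a|$, on which the output from $z^0=0$ satisfies*
$$\operatorname{dist}(\bar Z,\hat z)\ge\theta^k|a|/\sqrt3.$$

*Proof.* Let $D=\operatorname{diag}(b_i/a_i)$, and define
$$\Sigma=\{(x,y)\mid0\le x\le a,\ -\kappa(a-x)\le y\le0\},$$
$$\mathcal T(x,y)=(Dy,-Dx)+N_\Sigma(x,y).\tag{3.3}$$
This is a product of $m$ polyhedral maximal monotone operators in the plane, each having a zero at the origin. Its resolvents therefore preserve every $V(I)$.

Let $L=\{\bar z-(u,\kappa u)\mid0\le u\le a\}$. We claim that
$$\mathcal T^{-1}(-v)=L,\qquad\operatorname{dist}(L,z)\le\alpha|w+v|\quad\forall w\in\mathcal T(z).$$
It suffices to check one planar factor, so we drop the index. With $u=a-x$, the vectors $w+v$ are $D(y,u)+\nu$ with $\nu\in N_\Sigma(z)$. If $z\in L$, then $D(y,u)=Du(-\kappa,1)$ and $(\kappa,-1)\in N_\Sigma(z)$, so one of these vectors is zero. If $z\in\Sigma\setminus L$, the lower bound on $y$ is inactive, so the second component of $\nu$ is nonnegative. Hence
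$$0<\operatorname{dist}(L,z)\le\kappa u\le\alpha Du\le\alpha|w+v|.\tag{3.4}$$
This proves the claim.

It follows that $\bar z$ solves (1.1), that $\bar v=v$, $Z_{\mathcal T}=L$ and $Z_h=B$, and that (2.1) and (2.2) hold. Given $z$, let $M$ be the right side of (2.3), and write $P_L(z)=\bar z-(u,\kappa u)$. By (3.1),
$$\tfrac72\sigma|u|\le\operatorname{dist}(B,P_L(z))\le2M.$$
Therefore
$$|z-\bar z|\le M+\sqrt2|u|\le\Big(1+\frac{6}{7\sigma}\Big)M\le\frac M\sigma.$$
Thus $\bar Z=\{\bar z\}$ and (2.3) holds.

Apply Proposition 2.4 with $X_j=V(I_j)$. The pairs $k+1,\dots,2k$ of $U^\top\hat z$ vanish, so the squared error is at least
$$\sum_{i=k+1}^{2k}a_i^2=\frac{\theta^{2k}|a|^2}{1+\theta^{2k}+\theta^{4k}}\ge\frac{\theta^{2k}|a|^2}3.\qquad\square$$

We now construct three barriers. The first is a variant of the classical tridiagonal example [14].

**Lemma 3.3.** *There is an affine barrier with modulus 1, slope $1-\theta$ and offset $b\ge(1-\theta)a$. There is also one with the same modulus and slope and with offset 0.*

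*Proof.* The vectors
$$n_i=(e_i-\theta e_{i+1},\ e_i+\theta e_{i+1}),\qquad1\le i\le m,$$
are mutually orthogonal, and $|n_i|\le2$. Let $\Pi$ be the projection onto their span, and set
$$b=\frac{1-\theta^2}{1+\theta^2}\,a\ge(1-\theta)a,\qquad h(z)=v+\Pi(z-\bar z).$$
Co-coercivity and (b) are immediate.

For $i<m$ we have $\langle n_i,\bar z\rangle/|n_i|^2=b_i/2$. Hence the $i$th pair of $\Pi\bar z$ is $(0,b_i)$ for $1<i<m$, and $h(0)\in V(\{1,m\})$. Since $\Pi$ couples only neighboring pairs, (a) holds with $I_j=\{i\mid i\le j\text{ or }i>m-j\}$.

Finally, $\langle n_i,(u,\kappa u)\rangle=(1+\kappa)u_i-\theta(1-\kappa)u_{i+1}$, with $u_{m+1}=0$. The triangle inequality gives
$$|\Pi(u,\kappa u)|\ge\tfrac12\big(1+\kappa-\theta(1-\kappa)\big)|u|,$$
which implies (c).

For offset 0, use $n_i=(e_i-\theta e_{i-1},e_i+\theta e_{i-1})$ and $h(z)=\Pi(z-\bar z)$. Now $\langle n_i,\bar z\rangle=0$ for $i>1$, so $h(0)\in V_1$. The rest of the argument is the same. □

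The second barrier is a perturbed projection onto a polyhedron. A skew-symmetric matrix gives each constraint priority over the later ones, so that an evaluation activates at most one new constraint. A cap on the sum of the multipliers keeps the offset concealed.

**Lemma 3.4.** *For every $\rho\in(0,1)$ there is a barrier with modulus $1/(1-\rho)$, slope $\tau_0:=\gamma\sqrt{\rho(1-\rho)}$ and offset $b\ge\tau_0a$.*

*Proof.* With $a_{m+1}:=0$, define $b_i>0$ by $b_i^2=\rho(1-\rho)(a_i^2-a_{i+1}^2)$. Then
$$b\ge\tau_0a,\qquad\sum_{i\ge j}b_i^2=\rho(1-\rho)a_j^2.\tag{3.5}$$
Define a matrix $G$ with columns $g_j$, and a skew-symmetric matrix $S$, by
$$g_j=\Big(\rho a_je_j,\ \sum_{i\ge j}b_ie_i\Big),\qquad S_{ji}=\operatorname{sgn}(j-i)\,\rho^2a_{\max\{i,j\}}^2.$$
Let
$$\Omega=\Big\{(x,y)\ge0\ \Big|\ \frac{x_i}{a_i}+\frac{y_j}{b_j}\ge1\text{ whenever }i\le j\Big\},\qquad\Lambda=\operatorname{conv}\{0,e_1,\dots,e_m\}.$$
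Given $z$, choose $\mu\in\Lambda$ so that
$$p=P_\Omega(z+G\mu),\qquad F=G^\top(p-\bar z)+S\mu,\qquad\mu\text{ minimizes }\langle F,\cdot\rangle\text{ on }\Lambda.\tag{3.6}$$
Such a $\mu$ exists by Brouwer's theorem, applied to $\mu\mapsto P_\Lambda(\mu-F)$. Set
$$q(z)=p-z,\qquad h(z)=v-q(z).$$

*Co-coercivity.* Let $\Delta$ denote differences between two solutions of (3.6). The two minimizing properties give $\langle\Delta F,\Delta\mu\rangle\le0$. Since $S$ is skew, this says $\langle G\Delta\mu,\Delta p\rangle\le0$. Also $G\mu-q\in N_\Omega(p)$, so $\langle G\Delta\mu-\Delta q,\Delta p\rangle\ge0$. Hence $\langle\Delta q,\Delta p\rangle\le0$, that is,
$$-\langle\Delta q,\Delta z\rangle\ge|\Delta q|^2.\tag{3.7}$$
Thus $q(z)$ does not depend on the choice of $\mu$, and $h$ is co-coercive with modulus 1. The relations (3.6) describe a finite union of polyhedra, so $h$ is polyhedral.

*Properties (b) and (c).* Let $B=\{z\in\Omega\mid G^\top(z-\bar z)\ge0\}$. It contains $\bar z$, and $B\subset\Omega\subset W_{\tau_0}$. Both $B$ and $\Omega$ are closed under adding nonnegative vectors. Normals to $\Omega$ are therefore nonpositive, and $q\ge G\mu\ge0$. If $z\in B$, then $\mu=0$ solves (3.6) and $q(z)=0$. We shall prove
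$$z+(1-\rho)^{-1}q(z)\in B\qquad\forall z.\tag{3.8}$$
This gives $B=h^{-1}(v)$ and (b), and then (c) follows from (3.2).

Write $p=(x,y)$. For $i\ge j$ we have $y_i\ge b_i(1-x_j/a_j)$. Hence, by (3.5),
$$\langle g_j,p-\bar z\rangle\ge-\rho^2a_j^2(1-x_j/a_j)\ge-\rho^2a_j^2.\tag{3.9}$$
The point in (3.8) is $p+\frac\rho{1-\rho}q$, which lies in $\Omega$. From $q\ge G\mu$ and (3.5),
$$\frac\rho{1-\rho}\langle g_j,q\rangle\ge R_j:=\rho^2\sum_i\mu_ia^2_{\max\{i,j\}}.$$
It remains to show that $\langle g_j,p-\bar z\rangle=F_j-(S\mu)_j$ is at least $-R_j$.

If $\sum_i\mu_i<1$, then $F\ge0$, and the inequality follows from $(S\mu)_j\le R_j$. Suppose $\sum_i\mu_i=1$, and let $l$ be the largest index with $\mu_l>0$. For $j\ge l$ we have $R_j=\rho^2a_j^2$, so (3.9) suffices. For $j<l$, the minimizing property and (3.9) give
$$F_j\ge F_l\ge-\rho^2a_l^2+\rho^2a_l^2(1-\mu_l)=-\rho^2a_l^2\mu_l.$$
Moreover $(S\mu)_j\le R_j-\rho^2a_l^2\mu_l$, because $S_{jl}<0$. Subtracting proves (3.8).

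*Property (a).* Let $z\in V_j$ with $0\le j<m$, and put $l=j+1$. Solve (3.6) with $\Lambda$ replaced by $\operatorname{conv}\{e_1,\dots,e_l\}$. For $i\ge l$, the $i$th pair of $z+G\mu$ is $(\rho a_i\mu_i,b_i)$. Any point of $\Omega$ stays in $\Omega$ when all its pairs with $i\ge l$ are replaced by these values. The projection $p$ therefore has these same pairs. Consequently, for $i\ge l$,
$$F_i=\rho a_i^2(\rho\mu_i-1)+\rho(1-\rho)a_i^2+\rho^2a_i^2(1-\mu_i)=0.$$
Thus $\langle F,\mu\rangle=\min_{i\le l}F_i\le0$, and $\mu$ minimizes $\langle F,\cdot\rangle$ on all of $\Lambda$. So $\mu$ solves the original system (3.6). Writing $q=(q_x,q_y)$, we have shown that for $z\in V_j$
$$q_y(z)_i=b_i\quad(i>j),\qquad q_x(z)_i=0\quad(i>j+1).\tag{3.10}$$
Hence $h(V_j)\subset V_{j+1}$. □

For large $\beta$ we add the steeper constraints of $W_\tau$. A second skew coupling keeps them inactive in the coordinates that have not yet been revealed.

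**Lemma 3.5.** *Let $\beta\ge4$ and $0<\tau\le\min\{1,\beta\gamma/4\}$. There is a barrier $\tilde h$ with modulus $\beta$, slope $\tau$ and offset $\tilde b\ge\gamma a/4$. With $\tilde v=(0,\tilde b)$ and $\tilde B=\tilde h^{-1}(\tilde v)$, it also satisfies*
$$\operatorname{dist}(\tilde B,z)\le4|\tilde h(z)-\tilde v|+|a|\qquad\forall z.\tag{3.11}$$

*Proof.* Take $q,B,b,v$ from the preceding proof with $\rho=1/2$, so that $b\ge\gamma a/2$. For $\nu\in\mathbb R^m$ put
$$E\nu=(\tau\nu,\nu),\qquad q^\nu=q\big(z-\tfrac\beta2(0,\nu)\big),\qquad\Phi=E^\top(z-\bar z)+\tfrac\beta2q^\nu_y+2\nu.$$
For any two choices of $(z,\nu)$, inequality (3.7) gives
$$\langle\Delta\Phi,\Delta\nu\rangle\ge\langle\Delta q^\nu+E\Delta\nu,\Delta z\rangle+|\Delta q^\nu|^2+2|\Delta\nu|^2.\tag{3.12}$$
For fixed $z$, the map $\nu\mapsto\Phi$ is thus continuous and strongly monotone. For such a map, the complementarity problem
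$$\nu\ge0,\qquad\Phi\ge0,\qquad\langle\nu,\Phi\rangle=0\tag{3.13}$$
has a unique solution [9, Theorem 2.3.3]. Using this solution, define
$$\tilde q(z)=q^\nu+E\nu\ge0,\qquad\tilde h=\tfrac12(v-\tilde q),\qquad\tilde b=\tfrac12b.$$
The function $\tilde h$ is polyhedral. For two solutions of (3.13), the left side of (3.12) is nonpositive. Since $|E\nu|^2\le2|\nu|^2$, it follows that $-\langle\Delta\tilde q,\Delta z\rangle\ge\frac12|\Delta\tilde q|^2$. So $\tilde h$ is co-coercive with modulus 1.

If $z\in B\cap W_\tau$, then $\nu=0$ solves (3.13) and $\tilde q(z)=0$. For arbitrary $z$, (3.8) gives
$$z+\tfrac\beta2\tilde q\ \ge\ z+2\tilde q\ \ge\ z-\tfrac\beta2(0,\nu)+2q^\nu\in B.$$
Also $E^\top(z+\frac\beta2\tilde q-\bar z)\ge\Phi\ge0$. Hence $z+\frac\beta2\tilde q\in B\cap W_\tau$. This proves $\tilde B=B\cap W_\tau$, together with (b) and (c). Since $z+2\tilde q\in B\subset\mathbb R^{2m}_+$, the point $z+2\tilde q+\bar z$ dominates $\bar z$ and so lies in $\tilde B$. This gives (3.11).

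For (a), let $z\in V_j$. Solve (3.13) in its first $j$ components, with $\nu_i=0$ for $i>j$. Then $z-\frac\beta2(0,\nu)\in V_j$, and (3.10) yields
$$\Phi_i=-\tau a_i+\tfrac\beta2b_i\ge0\qquad(i>j).$$
So this $\nu$ solves all of (3.13). By (3.10) again, $\tilde h(z)\in V_{j+1}$. □

**Theorem 3.6** (lower bound). *Let $\alpha\ge0$, $\beta\ge1$ and $0<\sigma\le1/10$, and let $\Gamma$ be given by (1.3). For every method with $k$ calls there is a polyhedral problem in $\mathcal P(\alpha,\beta,\sigma)$ on $\mathbb R^{7k+1}$ on which the output from $z^0=0$ satisfies*
$$\operatorname{dist}(\bar Z,\hat z)\ge3^{-1/2}\exp(-10^4k/\Gamma)\operatorname{dist}(\bar Z,0)>0.$$

*Proof.* Put $\rho=1-1/\beta$, $\omega=7/\chi$ and $\kappa=\alpha\omega$. Then $\kappa+\beta\omega=7\sigma\le0.7$. By Lemma 3.2, it suffices to find a barrier with modulus at most $\beta$, slope at least $\beta\omega$ and offset at least $\omega a$, for some $\theta$ with $\log(1/\theta)\le10^4/\Gamma$. We use the inequality $-\log(1-t)\le2t$ on $[0,0.7]$.

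If $\rho\chi^2\le700\chi/\beta$, apply Lemma 3.3 with $\theta=1-\beta\omega$. Here $\Gamma\le701\chi/\beta$, so
$$\log(1/\theta)\le14\beta/\chi\le10^4/\Gamma.$$

Otherwise $\rho\chi^2>7000$ and $\Gamma\le2\rho\chi^2$. Choose $\theta$ so that
$$\gamma^2=\frac{64\omega^2}\rho=\frac{3136}{\rho\chi^2}<\frac12.$$
Then $\log(1/\theta)\le\gamma^2\le10^4/\Gamma$. If $\beta\le4$, apply Lemma 3.4, in which $\tau_0=8\omega/\sqrt\beta\ge\beta\omega$. If $\beta>4$, apply Lemma 3.5 with $\tau=\beta\omega$. Its hypothesis and the required bound on the offset both follow from $\gamma\ge8\omega$. □

## 4. Optimal Rates of Convergence.

Proposition 2.3 matches Theorem 3.6 unless $\beta$ is close to 1. In that range $h-\bar v$ is close to the gradient of $\frac12\operatorname{dist}(Z_h,\cdot)^2$, and partial acceleration is possible. We use the three-sequence scheme of [1], with a monotone term as in [6]. The growth of its weights is limited, following the idea of [7].

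Suppose $\delta:=\beta^2-1\le1/4$. Let $J=\lfloor1/(4\delta)\rfloor$, with $J=\infty$ if $\delta=0$. For $k\ge1$ and $j=\min\{k,J\}$, set
$$c_k=j/8,\qquad A_k=j(j+1)/16,\qquad A_k'=A_k-c_k.$$
Then
$$A_1'=0,\qquad0\le A'_{k+1}\le A_k,\qquad c_k^2\le A_k/4,\qquad\delta A_k\le c_k/4.\tag{4.1}$$
Starting from $p^0=z^0$, iterate
$$\begin{aligned}u^k&=(A_k'p^{k-1}+c_kz^{k-1})/A_k,\\ z^k&=(I+c_k\mathcal T)^{-1}\big(z^{k-1}-c_kh(u^k)\big),\\ p^k&=(A_k'p^{k-1}+c_kz^k)/A_k.\end{aligned}\tag{4.2}$$
After $K$ steps, output $\hat z=C^{-1}\sum_{k=1}^Kc_kz^k$, where $C=\sum_{k=1}^Kc_k$.

**Lemma 4.1.** *For a problem in $\mathcal P(\alpha,\beta,\sigma)$ with $\beta^2\le5/4$, this output satisfies*
$$\operatorname{dist}(\bar Z,\hat z)^2\le\frac{512\chi^2}{K\min\{K,J\}}\operatorname{dist}(\bar Z,z^0)^2.$$

*Proof.* As before, we may assume $\bar v=0$. Let $\bar z=P_{\bar Z}(z^0)$, $R=|z^0-\bar z|$ and $f=\frac12\operatorname{dist}(Z_h,\cdot)^2$. Put
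$$g^k=h(u^k),\qquad\ell_k(z)=\tfrac12|g^k|^2+\langle g^k,z-u^k\rangle.$$
For $z'\in Z_h$, co-coercivity gives $\ell_k(z)\le\langle g^k,z-z'\rangle-\frac12|g^k|^2$. Hence
$$\ell_k\le f,\qquad\ell_k(\bar z)\le-\tfrac12|g^k|^2.\tag{4.3}$$
For $e=u^k-P_{Z_h}(u^k)$, co-coercivity and (2.2) give $|e-g^k|^2\le|e|^2-|g^k|^2\le\delta|g^k|^2$. Therefore
$$f(z)\le\tfrac12|e+z-u^k|^2\le\ell_k(z)+\delta|g^k|^2+|z-u^k|^2.\tag{4.4}$$
Apply (4.4) at $p^k$, noting that $p^k-u^k=c_k(z^k-z^{k-1})/A_k$. By (4.1) and (4.3),
$$A_kf(p^k)\le A_k'f(p^{k-1})+c_k\langle g^k,z^k-\bar z\rangle-\tfrac14c_k|g^k|^2+\tfrac14|z^k-z^{k-1}|^2.$$
The vector $w^k=(z^{k-1}-z^k)/c_k-g^k$ belongs to $\mathcal T(z^k)$, so $\langle w^k,z^k-\bar z\rangle\ge0$. Consequently
$$A_kf(p^k)-A_k'f(p^{k-1})+\tfrac14Q_k\le\tfrac12|z^{k-1}-\bar z|^2-\tfrac12|z^k-\bar z|^2,\tag{4.5}$$
where $Q_k=c_k|g^k|^2+|z^k-z^{k-1}|^2$.

Let $\pi_k=A_k-A'_{k+1}\ge0$ for $k<K$, and $\pi_K=A_K$. Then $\sum\pi_k=C$ and $\sum\pi_kp^k=C\hat z$. Summing (4.5) and using the convexity of $f$, we obtain
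$$\operatorname{dist}(Z_h,\hat z)^2\le R^2/C,\qquad\sum Q_k\le2R^2.$$
Since $c_k\ge1/8$, we have $c_k|w^k|^2\le16Q_k$. Convexity and (2.1) now give $\operatorname{dist}(Z_{\mathcal T},\hat z)^2\le32\alpha^2R^2/C$. The lemma follows from (2.3) and $C\ge K\min\{K,J\}/16$. □

**Theorem 4.2** (optimal linear rate). *There are absolute constants $C_1,C_2>0$ such that, for all $\alpha\ge0$, $\beta\ge1$, $0<\sigma\le1/10$ and $0<\varepsilon\le1/2$,*
$$C_1\Gamma\log(1/\varepsilon)\le\mathcal N(\varepsilon)\le C_2\Gamma\log(1/\varepsilon).$$
*For $\beta\ge2$, the forward-backward algorithm attains the upper bound.*

*Proof.* The lower bound follows from Theorem 3.6, since $\log(1/(\sqrt3\varepsilon))\ge\frac15\log(1/\varepsilon)$.

For the upper bound it suffices to halve the distance in $O(\Gamma)$ calls and then restart. Let $\rho=1-1/\beta$, and note that $\Gamma\ge\max\{\chi,\rho\chi^2\}$. If $\beta^2>5/4$, then $\rho>1/10$ and Proposition 2.3 applies. If $\beta^2\le5/4$, then $1/J\le8\delta\le24\rho$. Lemma 4.1 then halves the distance with $K=O(\chi+\rho\chi^2)$. □

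Zhu also allows growth exponents $r$ and $s$ in place of 1, and obtains sublinear convergence when $\bar t=\min\{r,s\}<1$. Our examples show that the exponent of (1.2) is optimal in this case too. Part (a) below is a standard estimate (cf. [12, 5]), included for comparison.

**Theorem 4.3** (optimal sublinear rate). *Let $r,s\in(0,1]$ with $\bar t=\min\{r,s\}<1$, and let $\alpha,\beta\ge5$ and $0<\sigma\le1/10$. Consider the problems and starting points that satisfy (2.3), $\operatorname{dist}(\bar Z,z^0)\le1$, and*
$$\begin{aligned}\operatorname{dist}(Z_{\mathcal T},z)&\le\alpha|w+\bar v|^r&&\text{if }w\in\mathcal T(z),\ |w+\bar v|\le1,\\ \operatorname{dist}(Z_h,z)&\le\beta|h(z)-\bar v|^s&&\text{if }|h(z)-\bar v|\le1.\end{aligned}\tag{4.6}$$

*(a) The iteration (1.2) satisfies $\operatorname{dist}(\bar Z,z^k)\le C_3k^{-\bar t/(2(1-\bar t))}$, where $C_3$ depends only on $\alpha,\beta,\sigma,\bar t$.*

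*(b) For every method with $k$ calls there is such a problem on $\mathbb R^{7k+1}$ with*
$$\operatorname{dist}(\bar Z,\hat z)\ge6^{-1/2}(32k)^{-\bar t/(2(1-\bar t))}.$$

*Proof.* (a) Let $D_k=\operatorname{dist}(\bar Z,z^k)^2\le1$ and $\xi=1/\bar t-1$. By (1.4), both residuals are at most $(D_k-D_{k+1})^{1/2}\le1$. Thus (2.4) and (4.6) give
$$D_{k+1}(1+c_0D_{k+1}^\xi)\le D_k,\qquad c_0=\big(\sigma/(\alpha+\beta)\big)^{2/\bar t}.$$
The function $t\mapsto1-(1+c_0t)^{-\xi}$ is concave and vanishes at 0. Hence, as long as $D_{k+1}>0$,
$$D_{k+1}^{-\xi}-D_k^{-\xi}\ge1-(1+c_0)^{-\xi}.$$
Summation proves (a).

(b) Take $\gamma^2=1/(2k)$, so that $\theta^{2k}\ge1/2$, and put $M=4/\gamma=\sqrt{32k}$. If $s\le r$, use Lemma 3.5 with modulus $M$ and slope 1, and (3.3) with $\kappa=0$. This gives a problem in $\mathcal P(0,M,\sigma)$. If $r<s$, use modulus 4, slope $\gamma$ and $\kappa=1$. This gives a problem in $\mathcal P(M,4,\sigma)$.

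Let $R=M^{-\bar t/(1-\bar t)}\le1$, and multiply the graphs of both operators by $R/|a|$. This preserves (2.1)–(2.3) and the subspace inclusions, and it makes the initial distance $R$.

Consider the operator with modulus $M$. By (3.11) or (3.4), the distance $d$ to its level set and its residual norm $e$ satisfy $d\le\min\{Me,4e+R\}$. For $e\le1$ it follows that
$$d\le4e+(Me)^{\bar t}R^{1-\bar t}\le5e^{\bar t}.$$
For the other operator, $d\le4e$. Thus (4.6) holds. After rotation as in Lemma 3.2, the error is at least $\theta^kR/\sqrt3\ge R/\sqrt6$. □

## 5. Optimal Rates of Convergence when $\bar v$ Is Known.

In feasibility and common fixed point problems it is known beforehand that $\bar v=0$. Let $\mathcal N_0(\varepsilon)$ be defined like $\mathcal N(\varepsilon)$, except that the method is also given $\bar v$. For the lower bound we now need a barrier with offset 0.

**Lemma 5.1.** *Let $\eta=\beta-1>0$. There is a barrier with modulus $\beta$, offset 0 and slope $2\big(1+\frac2{\eta(1-\theta)}\big)^{-1/2}$.*

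*Proof.* Let $f_1=e_1$ and $f_i=\theta f_{i-1}+\gamma e_i$, so that $\langle f_i,f_j\rangle=H_{ij}:=\theta^{|i-j|}$. Let $G$ have columns $g_i=(e_i,\eta^{-1/2}f_i)$, and put $S_{ij}=\operatorname{sgn}(i-j)H_{ij}$. Then $G^\top G=I+H/\eta$ is positive definite, so
$$\mu\ge0,\qquad F:=G^\top(z+G\mu-\bar z)+S\mu\ge0,\qquad\langle\mu,F\rangle=0\tag{5.1}$$
has a unique solution. Set $h(z)=-G\mu$. As in Lemma 3.4, $h$ is polyhedral and co-coercive with modulus 1.

The function $h$ vanishes on $B=\{z\mid G^\top(z-\bar z)\ge0\}$. For every $z$,
$$G^\top(z+\beta G\mu-\bar z)=F+\eta\mu+(H-S)\mu\ge0.$$
Hence $z-\beta h(z)\in B$, which proves $B=h^{-1}(0)$ and (b).

Let $z\in V_j$ and $l=j+1$. Solve (5.1) in its first $l$ components, with the other multipliers zero. For $i\ge l$ we have $\langle g_i,z-\bar z\rangle=\theta^{i-l}\langle g_l,z-\bar z\rangle$. For $i'\le i$ we have $(G^\top G+S)_{ii'}=(1+1/\eta)\theta^{i-i'}$. Therefore $F_i=\theta^{i-l}F_l\ge0$ for $i\ge l$, and $\mu$ solves all of (5.1). Thus $h(z)\in V_{j+1}$, which is (a).

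For $u\ge0$ and $p\in B$ we have $\langle Gu,\,p-\bar z+(u,0)\rangle\ge|u|^2$. The row sums of $H$ are at most $2/(1-\theta)$, so $|Gu|^2\le\big(1+\frac2{\eta(1-\theta)}\big)|u|^2$. The Cauchy–Schwarz inequality gives (c). □

**Theorem 5.2** (known $\bar v$). *Let $\alpha\ge0$, $\beta\ge1$, $0<\sigma\le1/10$ and $0<\varepsilon\le1/2$. Then $\mathcal N_0(\varepsilon)$ lies between two positive absolute multiples of*
$$\Gamma_0\log(1/\varepsilon),\qquad\Gamma_0:=\frac1\sigma+\frac{\beta-1}{\sigma^2}.$$

*Proof.* Let $\eta=\beta-1$. If $\eta<60\sigma$, use the second barrier of Lemma 3.3 with $1-\theta=7\sigma$. Otherwise use Lemma 5.1 with $1-\theta=30\sigma^2/\eta$, whose slope is then $2(1+1/(15\sigma^2))^{-1/2}\ge7\sigma$. In both cases $\log(1/\theta)\le10^3/\Gamma_0$. Apply Lemma 3.2 with $\kappa=0$. Every rotation of these problems has $\bar v=0$, so knowing $\bar v$ does not help the method. This proves the lower bound.

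For the upper bound, replace $(\mathcal T,h)$ by $((1+\alpha)(\mathcal T+\bar v),\,h-\bar v)$. A call to the new pair costs at most two calls to the old one. By Proposition 1.2, the new pair has the same solution set and belongs to $\mathcal P(1,\beta,\sigma)$, with $\bar v=0$. For $\beta\le2$, Theorem 4.2 now gives the result.

Let $\beta>2$. Given $z$, perform $\lceil\beta\rceil$ steps of
$$u^0=z,\qquad u^{i+1}=\frac{z+\beta(I-h)(u^i)}{1+\beta},$$
and call the result $R(z)$. By induction, $R$ is nonexpansive and fixes the points of $Z_h$. The iteration contracts with factor $\beta/(1+\beta)$ toward a point $u$ satisfying $z-u=\beta h(u)$. Hence $|R(z)-u|\le\frac12|z-u|$, and
$$\operatorname{dist}(Z_h,z)\le|z-u|+\beta|h(u)|=2|z-u|\le4|z-R(z)|.$$
So $(\mathcal T,\frac12(I-R))$ belongs to $\mathcal P(1,8,\sigma)$ and has solution set $\bar Z$. By Proposition 2.3, the distance is halved in $O(\sigma^{-2})$ steps, each costing $O(\beta)$ calls. □

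Theorems 4.2 and 5.2 identify the source of the squared moduli in Zhu's estimate. Take $\alpha\le\beta$, $\beta\ge2$ and $\sigma\le1/10$. For subdifferentials, the known methods cited in Section 1 need $O(\sqrt\beta/\sigma)$ calls per digit. For general monotone operators with $\bar v$ known, the optimal order is $\beta/\sigma^2$. With $\bar v$ unknown it is $\beta^2/\sigma^2$, the order of the estimate in [19].
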